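\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Short Analysis of Multitask Representation Learning in Linear MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation learned on several linear MDPs should make a related one cheaper to solve. Lu, Huang and Du made this precise for least-squares value iteration with a generative model. Given $N$ inputs from each of $T$ source tasks and $n$ from a new task, their main bound on the sub-optimality is $\tilde O\big(H^2\sqrt{\mathcal C(\Phi)^2\kappa d/(NT)+\kappa d/n}\big)$. Here $H$ is the horizon, $d$ the feature dimension, $\mathcal C(\Phi)$ the complexity of the representation class, and $\kappa$ the inverse of the least eigenvalue of the feature covariance. We give a short proof of this bound, stating the conventions that the original proof leaves implicit and dropping two of its assumptions. The proof follows a single quantity, the uniform error with which the learned features approximate the true ones. The same argument treats linear representations. Their theorem for that case is false for some sampling distributions. We give a counterexample, prove a corrected theorem, and recover the printed rate in the regime they advocate.
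\end{abstract}

\section{Introduction}
Related reinforcement learning tasks often share a low-dimensional description. An agent can estimate it from the pooled data of old tasks, after which a new task requires only a few coefficients.

Lu, Huang and Du \cite{LHD} analyze this scheme in linear MDPs. Their Theorem 2, the bound announced in their abstract, concerns general representation classes. Their Theorem 1 concerns linear ones. The two proofs are developed separately, through nets of orthonormal frames, sub-exponential estimates and Schur complements of covariance matrices. We ask:
\begin{center}
\textbf{What is the least one must know about a learned representation to transfer it?}
\end{center}

\subsection{Our Contributions}
One number per level suffices: a uniform approximation error. Three elementary lemmas and a short induction turn it into a bound on the policy.
\begin{itemize}
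\item We prove the general theorem of \cite{LHD} for the same algorithm and with the same rate (Theorem~\ref{thm:gen}). Its Assumptions 6.1 and 6.3 are not needed. The implicit conventions we make explicit are listed in Sections~\ref{sec:ass} and~\ref{sec:gen}.
\item The linear theorem cannot be proved as printed, because it is false (Section~\ref{sec:ex}). We prove a corrected version for arbitrary target distributions (Theorem~\ref{thm:lin}). It gives the printed bound when $\kappa=O(d)$, the noise is bounded by a constant and $\log(HT/\delta)=O(D)$, where $D$ is the input dimension and $\delta$ the failure probability (Corollary~\ref{cor}).
\item No lemma of \cite{LHD} is assumed. Beyond linear algebra, the two theorems use three textbook inequalities, stated in Appendix~\ref{sec:tech}.
\end{itemize}

\section{Related Work}
In supervised learning, task diversity was studied by Du et al.\ \cite{Du} and Tripuraneni et al.\ \cite{TJJ}. The Gaussian-width bound on the in-sample error comes from \cite{Du}, and we use it as \cite{LHD} does. Tian et al.\ \cite{TGF} analyze the SVD of single-task estimates, and Cai et al.\ \cite{CCK} obtain sharp rates for the shared subspace. A crude operator-norm estimate is enough here.

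In sequential problems, later work treats online multitask learning \cite{Lu22}, transfer between low-rank MDPs \cite{Ag} and low-rank rewards \cite{GM}. These papers study other algorithms, and we know of no second proof of the theorems of \cite{LHD}. From \cite{LHD} we keep the plan of comparing each fit with the backup of the previous fit and perturbing the matrix of task weights. Keeping unclipped value estimates bounded by induction also appears in Zanette et al.\ \cite{Zan}.

Our extrapolation step is the standard one for misspecified least squares; see Lattimore et al.\ \cite{LSW}. Maran and Szepesv\'ari \cite{MS} show that least squares really does amplify misspecification, and our counterexample is an instance of this effect. The comparison of bounded noise with Gaussian noise is classical \cite[Chapter 4]{LT}; see van Handel \cite{vH} for a general form.

\section{Problem Setup}
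\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_d$ for the $d$-th singular value. For functions, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_\nu$ the $L^2(\nu)$ norm. The relation $a\lesssim b$ means $a\le Cb$, and $a\ll b$ means $a\le cb$ for a sufficiently small $c>0$. Constants depend only on those in the assumptions. With $\sigma$ the reward noise level and $h$ the current level, put
\[
\bs=\sigma+1,\qquad \ell=1+\log(H/\delta),\qquad L=H-h+1.
\]

\subsection{Linear MDP}
Tasks $1,\dots,T$ are the sources and task $T+1$ is the target. They share states, actions and horizon $H$. A state-action pair is identified with its encoding $x\in\R^D$, called an input. For an unknown $\phi^*$ in a known class $\Phi$ of maps into $\R^d$,
\[
r_t(x)=\phi^*(x)^\top\theta_t\in[-1,1],\qquad P_t(\cdot\mid x)=\phi^*(x)^\top\psi_t(\cdot).
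\]
Thus for every bounded $V$,
\begin{equation}\label{eq:backup}
r_t+P_tV=\phi^{*\top}\Big(\theta_t+\int V\,d\psi_t\Big).
\end{equation}
In particular $Q^*_{t,h}=\phi^{*\top}w^*_{t,h}$, with $w^*_{t,h}$ obtained from $V=V^*_{t,h+1}$. Let $\gamma\ge1$ be any number such that $\|\int V\,d\psi_t\|\le\gamma\|V\|_\infty$ for all $t$ and $V$.

\subsection{Multitask Learning Procedure}
The algorithm of \cite{LHD} starts from $\hat V_{t,H+1}=0$ and runs through $h=H,\dots,1$. To label an input in task $t$, it queries that input $L^2$ times and averages the observed reward plus $\hat V_{t,h+1}$ at the next state. It fits $\hat Q_{t,h}=\hat\phi_h^\top\hat w_{t,h}$ to the labels and sets $\hat V_{t,h}(s)=\max_a\hat Q_{t,h}(s,a)$. There are two phases.
\begin{enumerate}
\item \emph{Sources.} At each level, draw $N$ i.i.d.\ inputs per task. Minimize the total squared error over $\hat\phi_h\in\Phi$ and the $T$ weight vectors.
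\item \emph{Target.} At each level, draw $n$ i.i.d.\ inputs from a distribution $\cD_h$, which may depend on the source data. Minimize the squared error over the weight vector, keeping $\hat\phi_h$ fixed.
\end{enumerate}
The output is the greedy policy $\pi$ for the target. Its sub-optimality is $\Gap=\|V^*_{T+1,1}-V^\pi_{T+1,1}\|_\infty\le2H$.

As in that algorithm, $N$ and $n$ count inputs. Our bounds then have a factor $H$. Counting queries instead replaces $N,n$ by $N/H^2,n/H^2$ and gives the factor $H^2$ of \cite{LHD}.

Let $\Sigma_h=\E_{\cD_h}[\hat\phi_h\hat\phi_h^\top]$, and define
\[
\kappa=\max_h\lambda_{\min}(\Sigma_h)^{-1},\qquad K=\max_h\sup_x\hat\phi_h(x)^\top\Sigma_h^{-1}\hat\phi_h(x).
\]
The first is the least-activated-feature-abundance criterion of \cite{LHD}. The second is its scale-free version, the maximal leverage. Averaging over $x\sim\cD_h$ shows $K\ge d$.

Some parameters, such as $\kappa$ and $K$, depend on the source data. Each theorem therefore means that, with the stated probability, its bound holds whenever its sample-size conditions do.

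\section{Assumptions}\label{sec:ass}
\textbf{Generative model.} Any input can be queried, and queries are independent. The reward noise is centered and bounded by $\sigma$.

\medskip\noindent\textbf{Bounded inputs, regularity and diversity} (Assumptions 5.1 and 5.2 of \cite{LHD}). Every input has $\|x\|\le1$, and every task has $\|w^*_{t,h}\|\asymp L$. The matrix $W_h^*=[w^*_{1,h},\dots,w^*_{T,h}]$ satisfies $\sigma_d(W^*_h)\gtrsim L\sqrt{T/d}$.

\medskip\noindent\textbf{Feature scale.} Bounds stated in terms of $\kappa$ assume $\|\hat\phi_h(x)\|\lesssim1$, as do the Key Lemma and Lemma C.4 of \cite{LHD}. We use this only to get $K\lesssim\kappa$.

\section{Linear Representation Function Analysis}
Here $\Phi=\{x\mapsto B^\top x:B^\top B=kI_d\}$ and $\phi^*(x)=B^{*\top}x$. The feature scale condition is automatic for $k\lesssim1$. The basis vectors $e_1,\dots,e_D$ are inputs, and the sources sample them uniformly. Every coordinate of $B^*\int V\,d\psi_t$ is an expectation of $V$, so we may take
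\[
\gamma^2=\max\{1,D/k\}.
\]

Following \cite[Section 5]{LHD}, the source fit is computed by an SVD. The $T$ ordinary least-squares solutions form a matrix $Y\in\R^{D\times T}$. The columns of $\hat B_h$ span its top $d$ left singular vectors, and each solution is projected onto this span. Appendix~\ref{sec:pf1} also covers the exact joint minimizer.

Theorem 1 of \cite{LHD} assumes
\begin{equation}\label{eq:hyp}
2d\le\min\{D,T\},\qquad N\gg\max\{D+\log(HT/\delta),\,D^2d^2\log N\},\qquad n\gg\kappa(d+\ell),
\end{equation}
and asserts that, with probability $1-\delta$,
\begin{equation}\label{eq:printed}
\Gap\lesssim\bs H^2\sqrt{\frac{\kappa(d+\ell)}n+\frac{D^2d^2\log N}{NT}+\frac{D(d^2+\ell)}N}.
\end{equation}
This fails in general, because the source terms must also depend on the target distribution. The last line in the proof of their Key Lemma drops a factor $\sqrt\kappa$ from those terms. We prove the following instead.

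\begin{theorem}[linear representations]\label{thm:lin}
Put $\eps^2=\bs^2dD(D+T+\ell)/(NT)$. Suppose that
\[
N\gg D\big(D+\log(HT/\delta)\big),\qquad n\gg K(d+\ell),\qquad \gamma^2K\eps^2\ll1.
\]
Then with probability at least $1-\delta$, and with constants independent of $k$,
\[
\Gap\lesssim\bs H\sqrt{\frac{K(d+\ell)}n+\frac{KdD(D+T+\ell)}{NT}}.
\]
\end{theorem}

Lemma A.3 of \cite{LHD} takes $\gamma=1$ without comment. When $\gamma\lesssim1$, our third condition can be deleted, since the conclusion follows from $\Gap\le2H$ whenever that condition fails.

\begin{corollary}[the printed bound]\label{cor}
Assume \eqref{eq:hyp}, $\sigma\lesssim1$ and $\log(HT/\delta)\lesssim D$. Then \eqref{eq:printed} holds with probability at least $1-\delta$, even without the factor $\log N$, in each of these cases:
\[
\text{\rm(i)}\ \ \kappa\lesssim d;\qquad\qquad\text{\rm(ii)}\ \ K\lesssim d\ \text{ and }\ \gamma^2\lesssim\min\{D,T\}.
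\]
\end{corollary}

\noindent\textbf{The role of the target distribution.} Case (i) is the regime from which \cite{LHD} derives its $O(d^2)$ sample complexity. Our proof shows that it forces $k\gtrsim D/d$, so case (ii) is more widely useful. There the learner can arrange $K=d$ on any compact input set by choosing a Kiefer--Wolfowitz design \cite{KW}. The condition on $\gamma$ holds, for example, if $k\asymp1$ and $T\gtrsim D$.

\section{General Representation Function Analysis}\label{sec:gen}
Now all tasks draw their inputs from one distribution $q$. Let $X_t$ be the inputs of source $t$ at a given level, and set
\[
\mathcal F=\big\{[a_1,\dots,a_T]\in\R^{N\times T}\text{ of Frobenius norm }1:\ \exists\phi,\phi'\in\Phi\ \ \forall t,\ a_t\in\spn[\phi(X_t),\phi'(X_t)]\big\}.
\]
The complexity of $\Phi$ is the Gaussian width $\cG=\E\sup_{A\in\mathcal F}\langle Z,A\rangle$, with $Z$ standard Gaussian, maximized over levels. We need two of the four assumptions in \cite[Section 6]{LHD}.

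\medskip\noindent\textbf{Uniform concentration} (the lower half of Assumption 6.2). If $N\ge N_{\rm unif}(\Phi,q,\delta)$, then with probability $1-\delta$ the empirical measure $\nu$ of $N$ draws from $q$ satisfies $\|g\|_\nu^2\ge0.9\|g\|_q^2$ for all $g=\phi^\top w-\phi'^\top w'$ with $\phi,\phi'\in\Phi$.

\medskip\noindent\textbf{Identifiability} (Assumption 6.4). If $\phi\in\Phi$ and $\|\phi^\top w-\phi^{*\top}w'\|_q^2\le\alpha$, with $\alpha>0$ below a fixed threshold, then some matrix $U$ satisfies $\|w'\|^2\sup_x\|U\phi(x)-\phi^*(x)\|^2\lesssim\alpha$.

\medskip
The original asks for $o(\alpha)$, which is stronger. Even our form fails for the linear class with $2\le d<D$, since distinct subspaces can share a vector. This is why that class needs its own theorem.

We also make three conventions of the original proof explicit.
\begin{itemize}
\item We assume $\gamma\lesssim\sqrt d$, the usual normalization of a linear MDP \cite{Jin}. The original relies on $\gamma=1$ through its Lemma A.3.
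\item We assume $n\le N$. The original works with $n\ll N$ (its Section 3.3) and discards a term $\kappa\log(H/\delta)/(NT)$.
\item We write $\delta/(3HT)$ inside $N_{\rm unif}$, to allow a union bound over levels. The printed $\delta/(3T)$ suffices if the same source inputs are used at every level.
\end{itemize}

\begin{theorem}[general representations]\label{thm:gen}
Suppose $N\ge N_{\rm unif}(\Phi,q,\frac{\delta}{3HT})$ and $N\gg\kappa d\,\cG^2$. Then with probability at least $1-\delta$,
\[
\Gap\lesssim\bs H\sqrt{\frac{\cG^2\kappa d}{NT}+\frac{\kappa(d+\ell)}n}.
\]
\end{theorem}

Both theorems are proved in the appendix.

\section{A Counterexample to the Printed Linear Bound}\label{sec:ex}
\subsection{Environment}
Take $H=k=1$, $d=2$, $T=4$ and $\delta=1/4$. Let $D\to\infty$, with $N=D^3$ and $n=\lceil D^{5/2}\rceil$. There is one state, with actions $e_1,\dots,e_D$, and
\[
B^*=\Big[\frac{e_1+\dots+e_{D-1}}{\sqrt{D-1}},\ e_D\Big].
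\]
Two tasks have weights $(1,1)$ and $(1,-1)$, and the reward noise is a uniform sign. The sources are two copies of each task, so Section~\ref{sec:ass} applies. The target is one of the two tasks, sampled uniformly on $e_1,\dots,e_{D-1}$.

\subsection{Result}
The two possible targets produce identically distributed data. Action $e_D$ is best in one and worst in the other, by a margin of at least $1-(D-1)^{-1/2}$. So for one of them, $\Gap\ge1/2$ with probability at least $1/2$.

It remains to bound $\kappa$. Write $Y=B^*W_1^*+E$, and let $\Gamma$ project onto $\spn(B^*)^\perp$. With probability tending to one, every source draws every action $(1+o(1))D^2$ times. Given these counts, the entries of $DE$ are independent and centered, with variance $1+o(1)$ and bounded fourth moments. Chebyshev's inequality gives $D\,E^\top E\to I_4$ in probability. Since $\E\|B^{*\top}E\|_F^2=O(D^{-2})$, also $D\,E^\top\Gamma E\to I_4$.

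Hence, with probability tending to one, $\|Y\|\le3$ and each unit vector $y\in\spn(\hat B_1)$ has the form $Yc$ with $\|c\|\ge1/3$. As $\Gamma e_D=0$,
\[
\sum_{i<D}y_i^2\ \ge\ \|\Gamma y\|^2=\|\Gamma Ec\|^2\ \gtrsim\ 1/D.
\]
Thus $\kappa\lesssim D^2$. The hypotheses \eqref{eq:hyp} hold, and so does $n\ll N$, yet the right side of \eqref{eq:printed} tends to zero. This contradicts \eqref{eq:printed}.

\section{Conclusion}
Transfer in this model follows once the learned features approximate the true ones uniformly, with error inversely proportional to the remaining horizon. This proves the general bound of \cite{LHD} and a corrected linear bound. We do not know whether the condition on $\gamma$ in Corollary~\ref{cor}(ii) can be removed.

\appendix
\section*{Appendix}
\section{Proof Sketch}
By \eqref{eq:backup}, the conditional mean of a label is
\[
f_{t,h}=r_t+P_t\hat V_{t,h+1}=\phi^{*\top}\tilde w_{t,h},\qquad \tilde w_{t,h}=\theta_t+\int\hat V_{t,h+1}\,d\psi_t.
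\]
Let $\tilde W_h=[\tilde w_{1,h},\dots,\tilde w_{T,h}]$ and $\cH_h=\{\hat\phi_h^\top u:u\in\R^d\}$. Define the Bellman error, its accumulated value and the approximation error by
\[
b_{t,h}=\|\hat Q_{t,h}-f_{t,h}\|_\infty,\qquad S_{t,h}=\sum_{j>h}b_{t,j},\qquad \rho_h=\sup_{\|v\|\le1}\ \min_{g\in\cH_h}\|\phi^{*\top}v-g\|_\infty.
\]
The proof has two stages.
\begin{itemize}
\item If $\rho_h\le\eps/L$ at every level, the target's Bellman errors stay uniformly small. The factor $1/L$ cancels the accumulation over $L$ levels. This is Lemma~\ref{lem:key}.
\item The source phase gives $\rho_h\lesssim\eps/L$, because it fits signals of size $L$ under noise of size $\bs$. Only this stage depends on $\Phi$.
\end{itemize}

\section{Linear Representation Class Analysis}
\subsection{Basic Lemmas}
The lemmas of this subsection hold for every class $\Phi$.

\begin{lemma}[propagation]\label{lem:prop}
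We have $\|\hat V_{t,h+1}-V^*_{t,h+1}\|_\infty\le S_{t,h}$ and $\|\tilde w_{t,h}-w^*_{t,h}\|\le\gamma S_{t,h}$. Moreover $\Gap\le2\sum_hb_{T+1,h}$.
\end{lemma}
\begin{proof}
Omit $t$. Maxima and expectations are non-expansive in the supremum norm, so
\[
\|\hat V_h-V^*_h\|_\infty\le b_h+\|\hat V_{h+1}-V^*_{h+1}\|_\infty.
\]
This gives the first claim, and the definition of $\gamma$ gives the second. The same recursion holds with $V^\pi$ for $V^*$, because $(\hat V_h-V_h^\pi)(s)=(\hat Q_h-Q^\pi_h)(s,\pi_h(s))$. Adding the two bounds at $h=1$ gives the third claim.
\end{proof}

\begin{lemma}[noise]\label{lem:noise}
Fix a level $h$ and a set of tasks. Condition on their inputs and on all earlier data, and suppose $S_{t,h}\le\bs L$ for these tasks. Let $z$ be the vector of their labels minus their means. For any seminorm $F\le\|\cdot\|$, with probability at least $1-e^{-u}$,
\[
F(z)\lesssim\bs\big(\E F(Z)+\sqrt u\big),\qquad Z\sim\mathcal N(0,I).
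\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:prop}, each query contributes a value of magnitude at most $L+\sigma+\bs L\le2\bs L$. So each coordinate of $z$ averages $L^2$ independent centered variables bounded by $M=4\bs L$. For such a variable $\zeta$ and any convex $\Psi$,
\[
\E\Psi(\zeta)\le\tfrac12\Psi(M)+\tfrac12\Psi(-M)\le\E\Psi\big(M\sqrt{\pi/2}\,Z_1\big).
\]
The first step bounds $\Psi$ by its chord. The second is Jensen's inequality given the sign of $Z_1$. Replace the summands by Gaussians one at a time, and put $c=\sqrt{8\pi}\,\bs$. By Fact (a) of Appendix~\ref{sec:tech}, for $\lambda>0$,
\[
\E e^{\lambda F(z)/c}\le\E e^{\lambda F(Z)}\le e^{\lambda\E F(Z)+\lambda^2/2}.
\]
Apply Markov's inequality with $\lambda=\sqrt{2u}$.
\end{proof}

We use this lemma inside inductions on $h$. Each time, we discard the event that its hypothesis holds and its conclusion fails, which has probability at most $e^{-u}$.

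\begin{lemma}[extrapolation]\label{lem:ext}
Let $\nu$ be a probability measure on inputs with $\|g\|_\infty^2\le2K\|g\|_\nu^2$ for all $g\in\cH_h$. Then
\[
b_{t,h}\lesssim\sqrt K\big(\|\hat Q_{t,h}-f_{t,h}\|_\nu+\rho_h\|\tilde w_{t,h}\|\big).
\]
The hypothesis holds whenever $\E_\nu[\hat\phi_h\hat\phi_h^\top]\succeq\Sigma_h/2$.
\end{lemma}
\begin{proof}
Choose $g\in\cH_h$ with $\|f_{t,h}-g\|_\infty\le\rho_h\|\tilde w_{t,h}\|$. Apply the hypothesis to $\hat Q_{t,h}-g$, and use the triangle inequality on both sides. The last sentence is Cauchy--Schwarz: $(\hat\phi_h(x)^\top u)^2\le K\,u^\top\Sigma_hu$.
\end{proof}

\begin{lemma}[key lemma]\label{lem:key}
Fix the source data and a number $\eps$. Suppose that $\rho_h\le\eps/L$ for all $h$, that $\gamma^2K\eps^2\ll1$, and that $n\gg K(d+\ell)$. Then with probability at least $1-\delta/2$,
\[
\Gap\lesssim H\sqrt K\Big(\eps+\bs\sqrt{(d+\ell)/n}\Big).
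\]
\end{lemma}
\begin{proof}
Omit the index $T+1$. Put $\beta=C\sqrt K(\eps+\bs\sqrt{(d+\ell)/n})$ for a large constant $C$. The hypotheses give $\beta\le\bs$. We show $b_h\le\beta$ by backward induction; Lemma~\ref{lem:prop} then finishes the proof.

At level $h$, the induction hypothesis gives $S_h\le\beta L\le\bs L$. Let $\nu$ be the empirical measure of the $n$ inputs. Let $\Pi$ project $\R^n$ onto the evaluations of $\cH_h$ at those inputs, so that $\E\|\Pi Z\|\le\sqrt d$. By Fact (c) and Lemma~\ref{lem:noise}, except with probability $\delta/(2H)$,
\[
\E_\nu[\hat\phi_h\hat\phi_h^\top]\succeq\Sigma_h/2,\qquad\|\Pi z\|\lesssim\bs\sqrt{d+\ell}.
\]
The fitted values are $\Pi(f_h+z)$, so $\|\hat Q_h-f_h\|_\nu\le\rho_h\|\tilde w_h\|+\|\Pi z\|/\sqrt n$. By Lemma~\ref{lem:prop},
\[
\rho_h\|\tilde w_h\|\lesssim\frac\eps L\,(L+\gamma\beta L)=\eps+\gamma\eps\beta.
\]
Lemma~\ref{lem:ext} now gives $b_h\le\beta/2+O(\gamma\sqrt K\eps)\,\beta\le\beta$.
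\end{proof}

\subsection{Proof of Theorem 1}\label{sec:pf1}
Put $R=C\bs\sqrt{D(D+T+\ell)/N}$ for a large constant $C$, so that $R\sqrt{d/T}\asymp\eps$. We show by backward induction that, with probability at least $1-\delta/2$, every level satisfies
\begin{equation}\label{eq:ind}
\sum_{t\le T}b_{t,h}^2\le2dR^2,\qquad\rho_h\lesssim\eps/L,\qquad\max_{t\le T}b_{t,h}\le\bs.
\end{equation}
The theorem then follows from Lemma~\ref{lem:key}. Fix $h$ and assume \eqref{eq:ind} at all levels $j>h$. In particular $S_{t,h}\le\bs L$.

\medskip\noindent\emph{The noise.} The entry $Y_{it}$ is the average label of $e_i$ in task $t$. Thus $Y=\Theta+E$, where $\Theta=B^*\tilde W_h$ and $E_{it}$ is the average of the corresponding coordinates of $z$. By Fact (c) applied to $\sqrt D\,x$, except with probability $\delta/(6H)$ every source draws every $e_i$ at least $N/(2D)$ times.

In that case the linear map $z\mapsto\sqrt{N/(2D)}\,E$ is a contraction into the Frobenius norm. It sends $Z$ to a matrix of independent Gaussians of variance at most one. Apply Lemma~\ref{lem:noise} to the operator norm of this matrix, using Fact (b), and to the norm of each column. Except with probability $\delta/(3H)$,
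\[
\|E\|\le R/2,\qquad\max_t\|E_t\|\le C\bs\sqrt{D\big(D+\log(HT/\delta)\big)/N}\le\bs/2.
\]

\noindent\emph{First claim.} Let $\Pi$ project onto $\spn(\hat B_h)$, let $\Pi^\perp=I-\Pi$, and put $\Delta=\Pi Y-\Theta$. Since $\|x\|\le1$, we have $b_{t,h}\le\|\Delta_t\|$. By the Eckart--Young theorem, $\Pi Y$ is a best rank-$d$ approximation of $Y$ in operator norm. Hence
\begin{equation}\label{eq:EY}
\|\Delta\|\le\|\Pi Y-Y\|+\|E\|\le2\|E\|\le R.
\end{equation}
As $\Delta$ has rank at most $2d$, we get $\sum_tb_{t,h}^2\le\|\Delta\|_F^2\le2dR^2$.

\medskip\noindent\emph{Second claim.} Lemma~\ref{lem:prop} and the triangle inequality in $\R^T$ give
\[
\|\tilde W_h-W^*_h\|_F\le\gamma L\sqrt{2d}\,R\lesssim(\gamma\sqrt d\,\eps)\,L\sqrt{T/d}.
\]
Since $d\le K$, the factor in parentheses is small. Diversity therefore gives $\sigma_d(\tilde W_h)\gtrsim L\sqrt{T/d}$. Now $\Pi^\perp B^*\tilde W_h=-\Pi^\perp\Delta$, so
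\begin{equation}\label{eq:angle}
\rho_h\le\|\Pi^\perp B^*\|\le R/\sigma_d(\tilde W_h)\lesssim\eps/L.
\end{equation}
The first inequality comes from approximating $x^\top B^*v$ by $x^\top\Pi B^*v$.

\medskip\noindent\emph{Third claim.} We have $\Delta_t=\Pi E_t-\Pi^\perp B^*\tilde w_{t,h}$ and $\|\tilde w_{t,h}\|\lesssim L+\gamma\bs L$. Thus $b_{t,h}\le\bs/2+O(\gamma\eps)\,\bs\le\bs$. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
The first two conditions of Theorem~\ref{thm:lin} follow from \eqref{eq:hyp} and $K\lesssim\kappa$. In both cases $K\lesssim d$, so
\[
K\eps^2\lesssim d\eps^2\lesssim\frac{D^2d^2}{NT}+\frac{Dd^2}N\le\frac{2D^2d^2}{N\min\{D,T\}}.
\]
This gives the claimed rate. In case (ii) it also gives $\gamma^2K\eps^2\ll1$.

Case (i) reduces to case (ii) once we show $D/k\lesssim\kappa$. At $h=H$ we have $\tilde W_H=W_H^*$, so \eqref{eq:angle} holds without any condition on $\gamma$. Let $v=\int d\psi_1$. Then $\phi^{*\top}v\equiv1$, so $B^*v$ is the all-ones vector and $\|v\|^2=D/k$. Write $\Pi B^*v=\hat B_Hu$. By \eqref{eq:angle} and $\eps^2/k\le\kappa\eps^2\ll1$,
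\[
\tfrac12\|v\|\le\|u\|\le\sqrt\kappa\,\|\hat\phi_H^\top u\|_\infty\le\sqrt\kappa\,\big(1+O(\eps)\|v\|\big)\le\sqrt\kappa+\tfrac14\|v\|.
\]
Hence $D/k\le16\kappa$.
\end{proof}

\noindent\textbf{Remark (the exact minimizer).} Suppose also that $N\gg dD\log(DHT/\delta)$, as is the case in Corollary~\ref{cor}. Then both results hold for the joint least-squares fit $\hat\Theta$.

This fit minimizes $\sum\omega_{it}(A_{it}-Y_{it})^2$ over matrices $A$ of rank at most $d$, with weights proportional to the sample counts. By Chernoff's bound we may take $\omega_{it}\in[1-1/(6\sqrt d),1]$. As in \cite{SJ}, adding $\sum(1-\omega_{it})(A_{it}-\hat\Theta_{it})^2$ preserves the minimizer. So $\hat\Theta$ is a truncated SVD of $\omega\circ Y+(1-\omega)\circ\hat\Theta$, where $\circ$ is the entrywise product. For $\Delta=\hat\Theta-\Theta$, the argument of \eqref{eq:EY} gives
\[
\|\Delta\|\le2\|\omega\circ E\|+\frac{\|\Delta\|_F}{3\sqrt d}\le2\|\omega\circ E\|+\tfrac12\|\Delta\|.
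\]
The noise step applies equally to $\omega\circ E$, so $\|\Delta\|\le R$ after enlarging $C$. Each column of $\hat\Theta$ is a weighted projection of $Y_t$ onto $\spn(\hat B_h)$, whence $\|\Delta_t\|\le1.1(\|E_t\|+\|\Pi^\perp\Theta_t\|)$. The three claims follow as before.

\subsection{Technical Lemmas}\label{sec:tech}
We have used the following standard facts.
\begin{itemize}
\item[(a)] \cite[Theorem 5.5]{BLM} If $F$ is $1$-Lipschitz and $Z$ is standard Gaussian, then $\E e^{\lambda(F(Z)-\E F(Z))}\le e^{\lambda^2/2}$.
\item[(b)] \cite[Theorem 7.3.1]{Ver} A $D\times T$ matrix of independent standard Gaussians has expected operator norm at most $\sqrt D+\sqrt T$. By Jensen's inequality, this remains true if the variances are at most one.
\item[(c)] \cite[Theorem 1.1]{Tr} Let $y_1,\dots,y_n\in\R^p$ be i.i.d., with $\E y_jy_j^\top=I$ and $\|y_j\|^2\le K$. Then $\frac1n\sum_jy_jy_j^\top\succeq I/2$ except with probability $p\,e^{-n/(8K)}$.
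\end{itemize}

\section{General Representation Class Analysis}
\subsection{Proof of Theorem 2}
Put
\[
a^2=\bs^2\Big(\frac{\cG^2\kappa d}{NT}+\frac{\kappa(d+\ell)}n\Big),\qquad R^2=\frac{\bs^2(\cG^2+\ell)}N.
\]
We must show $\Gap\lesssim Ha$. Since $\Gap\le2H$, we may assume $a\ll1$. Then $N\ge n\gg\kappa(d+\ell)$. Diversity implies $d\le T$. Together with $N\gg\kappa d\,\cG^2$ and $\gamma^2\lesssim d$, these facts give
\begin{equation}\label{eq:small}
\kappa R^2\ll\bs^2,\qquad\gamma^2\kappa R^2/T\lesssim a^2\ll1.
\end{equation}
Except with probability $\delta/3$, uniform concentration holds for every source and level.

\medskip\noindent\emph{Bellman errors.} We argue by backward induction, assuming $b_{t,j}\le\bs$ for all $t\le T$ and $j>h$. Let $A\in\R^{N\times T}$ have columns $(\hat Q_{t,h}-f_{t,h})(X_t)$. The fit has squared error no larger than that of $(\phi^*,\tilde W_h)$, so $\|A\|_F^2\le2\langle z,A\rangle$. If $A\ne0$, then $A/\|A\|_F\in\mathcal F$. Hence $\|A\|_F\le2F(z)$, where $F=\sup_{A'\in\mathcal F}\langle\cdot,A'\rangle$ is a seminorm bounded by the Euclidean norm.

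By Lemma~\ref{lem:noise}, $\|A\|_F^2\lesssim NR^2$ except with probability $\delta/(6H)$. Put $\eta_t=\|\hat Q_{t,h}-f_{t,h}\|_q$. Uniform concentration gives $\sum_t\eta_t^2\lesssim R^2$.

The threshold in the identifiability assumption can be removed by scaling $w$ and $w'$ together. Apply that assumption to $(\hat w_{t,h},\tilde w_{t,h})$, and approximate $\phi^{*\top}v$ by $\hat\phi_h^\top U^\top v$. This gives
\begin{equation}\label{eq:id}
\rho_h\|\tilde w_{t,h}\|\lesssim\eta_t\qquad(t\le T).
\end{equation}
Lemma~\ref{lem:ext} with $\nu=q$ now yields $b_{t,h}\lesssim\sqrt\kappa\,\eta_t$. Therefore $\sum_tb_{t,h}^2\lesssim\kappa R^2\ll\bs^2$, which closes the induction.

\medskip\noindent\emph{Approximation error.} By Lemma~\ref{lem:prop} and \eqref{eq:small},
\[
\|\tilde W_h-W^*_h\|_F\lesssim\gamma L\sqrt\kappa\,R\ll L\sqrt T\asymp\|W_h^*\|_F.
\]
So $\|\tilde W_h\|_F\gtrsim L\sqrt T$. Squaring \eqref{eq:id} and summing over $t$ gives $\rho_h\lesssim R/(L\sqrt T)$.

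By \eqref{eq:small} and $K\lesssim\kappa$, Lemma~\ref{lem:key} applies with $\eps\asymp R/\sqrt T$ and gives $\Gap\lesssim Ha$. The total failure probability is at most $\delta/3+\delta/6+\delta/2=\delta$. \qed

\end{document}
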